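\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\word}[1]{\mathsf{#1}}

\title{Worst-Case Instances for List Scheduling with a Unit-Time
Loading--Unloading Server:\\ Exact Ratios for Three and Four Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

We study List Scheduling (LS) for makespan minimisation on \(m\) identical
machines that share one server. Processing times are positive integers. The
server spends one time unit loading each job just before its processing, and one
time unit unloading it just afterwards. Hasani and Werner recently bounded the
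worst-case ratio of LS by \(5/2\) for \(m=3\) and by \(4-3/m\) in general, and
left open how far the general bound can be lowered. For every \(m\ge3\), we
construct instances showing that the ratio is at least
\(\max\{13/4-3/m,\ 10/3-6/m\}\). We prove that this lower bound is tight for
three and four machines, where the ratio is exactly \(9/4\) and \(5/2\),
respectively. We also reduce the general upper bound to \(7/2-3/m\). The exact
ratio for \(m\ge5\) remains open, but it is confined to an interval of length at
most \(1/4\), and this length tends to \(1/6\) as \(m\) grows.

\medskip
\noindent\textbf{Keywords:} Parallel machines; Common server; List scheduling;
Worst-case ratio

\section{Introduction}
\label{sec:introduction}

In a robotic cell, one handling device often places parts on several machines
and removes them again. A port whose berths are reached through a single channel
operates in a similar way. The simplest way to run such a system is to take the
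jobs in a given order and start each one as early as possible. Without the shared
device, this is Graham's list scheduling rule, whose worst-case ratio on \(m\)
machines is exactly \(2-1/m\) \cite{Graham1966}. The question here is how much
more the rule can lose because of the shared device.

We address this question for the problem
\(P,S1\mid s_j=t_j=1\mid C_{\max}\) with positive integer processing times. A
job occupies one of \(m\) identical machines for a unit loading operation, its
processing, and a unit unloading operation, with no pause in between. One server
carries out all loadings and unloadings. Let \(C^*\) be the optimal makespan, and
let \(\rho_m\) be the supremum of \(C_{\max}^{\rm LS}/C^*\) over all job lists
on \(m\) machines.

For servers that only load, the basic complexity results are due to Kravchenko
and Werner \cite{KravchenkoWerner1997} and Hall et al.\ \cite{Hall2000}. A server
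that also unloads sees each job as two unit tasks at a prescribed distance, as in
coupled-task scheduling. B\'ek\'esi et al.\ \cite{Bekesi2022} analysed a First Fit
type rule for unit coupled tasks with two distinct delays. Guiraud and Strozecki
\cite{GuiraudStrozecki2020} studied a periodic relative of the problem, in which
First Fit raises the guaranteed load from the \(1/4\) of the general greedy
argument to \(1/3\). Neither model limits the number of jobs that may be in
progress together.

For the present model, Jiang et al.\ \cite{Jiang2015} proved that
\(\rho_2=12/7\). Hasani and Werner \cite{HasaniWerner2026b} showed that the
two-machine ratio becomes \(2\) when loading and unloading take a common integer
time \(s\ge2\). The work closest to ours is another paper of Hasani and Werner
\cite{HasaniWerner2026a}, which treats unit server times and \(m\ge3\). It proves
\(\rho_3\le5/2\) and, for \(n\) jobs,
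\[
        C_{\max}^{\rm LS}\le\left(4-\frac3m-\frac{2(m-1)}{mn}\right)C^*.
\]
That paper contains no lower-bound instances, and it names the sharpening of the
general bound as its first open direction. For \(m\ge3\), we know of no earlier
lower bound beyond the value \(2-1/m\) inherited from Graham's example.

We show how far these guarantees can be improved. Two periodic job patterns, each
of which makes LS leave server slots unused at a constant rate, give
\[
        \rho_m\ge\max\left\{\frac{13}4-\frac3m,\ \frac{10}3-\frac6m\right\}
        \qquad(m\ge3).
\]
For three and four machines, we prove matching upper bounds, so that
\[
        \rho_3=\frac94,\qquad \rho_4=\frac52 .
\]
Both values equal \(13/4-3/m\), but the second pattern shows that this formula
fails for every \(m\ge37\). For all \(m\ge3\), we further prove
\[
        \rho_m\le\frac72-\frac3m .
\]
Hence the bound \(4-3/m\) can always be lowered by \(1/2\), and never by more than
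\(3/4\). We do not determine \(\rho_m\) exactly for \(m\ge5\).

Section~\ref{sec:definition} fixes the notation and derives a lower bound on
\(C^*\) that accounts for jobs with unit processing time.
Section~\ref{sec:instances} contains the constructions.
Section~\ref{sec:blocking} describes how unused server slots arise under LS.
This description is applied to three and four machines in
Section~\ref{sec:three-four}, and to arbitrary \(m\) in
Section~\ref{sec:general}.

\section{Problem Definition and Lower Bounds}
\label{sec:definition}

We follow the integral-time model and the notation of \cite{HasaniWerner2026a},
and assume \(m\ge3\) throughout. Slot \(t\) is the interval \([t,t+1)\). Job
\(J_j\), \(j=1,\ldots,n\), has an integer processing time \(p_j\ge1\), the
\emph{execution length} \(e_j=p_j+2\), and the \emph{offset} \(d_j=e_j-1\ge2\).
If it is loaded in slot \(S_j\), then it is unloaded in slot \(U_j\) and completes
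at time \(C_j\), where
\[
        U_j=S_j+d_j,\qquad C_j=S_j+e_j .
\]
The job is \emph{active} in the slots \(S_j,\ldots,U_j\). A schedule is feasible
if no two server operations share a slot and no two jobs on one machine are
active together. We put \(E=\sum_j e_j\) and \(e_{\max}=\max_j e_j\).

Algorithm LS inserts the jobs in the order of their indices. Let \(a_j\) be the
smallest machine completion time just before \(J_j\) is inserted. The job is
appended to a machine attaining \(a_j\), and \(S_j\) is the least integer
\(t\ge a_j\) for which the server slots \(t\) and \(t+d_j\) are still free. Note
that
\[
        0=a_1\le a_2\le a_3\le\cdots,
\]
although the loading times need not increase. The choice among tied machines has
no effect on any of these times.

The machine workload, the server workload and the longest job give the standard
bounds
\begin{equation}
\label{eq:standard}
        E\le mC^*,\qquad 2n\le C^*,\qquad e_{\max}\le C^* .
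\end{equation}
The tight results need one further inequality. Call a job \emph{short} if
\(p_j=1\), that is, if \(d_j=2\), and let \(\nu\) be the number of short jobs.
For non-unit server times, \cite{HasaniWerner2026b} uses the fact that small jobs
force the server to be idle. In the unit case, a short job forces idleness either
of the server or of another machine.

\begin{lemma}
\label{lem:short-jobs}
Every instance satisfies
\[
        E+2n+\nu\le(m+1)C^*-2(m-2).
\]
\end{lemma}

\begin{proof}
In \([0,C^*)\), an optimal schedule has \(C^*-2n\) idle server units and
\(mC^*-E\) idle machine units. We assign one of these units to each short job.
Suppose that the job is loaded in slot \(t\) and unloaded in slot \(t+2\).

If the server is idle in slot \(t+1\), we assign this server unit. If the server
loads another machine in slot \(t+1\), then that machine is idle in slot \(t\),
because otherwise it would be unloaded in slot \(t\). We assign this machine
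unit. If the server unloads another machine in slot \(t+1\), then that machine is
likewise idle in slot \(t+2\), and we assign this unit.

An assigned server unit determines its job, which is loaded one slot earlier. An
assigned machine unit lies in a slot in which the server handles the corresponding
short job. Thus, the assignment is injective, and it uses at most one machine unit
in any slot. In each of the slots \(0\) and \(C^*-1\), every active job needs the
server, so at least \(m-1\) machines are idle. At least \(2(m-2)\) idle units are
therefore unassigned, and
\[
        \nu+2(m-2)\le(C^*-2n)+(mC^*-E). \qedhere
\]
\end{proof}

\section{Worst-Case Instances for List Scheduling}
\label{sec:instances}

Our lists have three parts: many small jobs that keep the server busy, medium
jobs that use the spare machines, and one long final job as in Graham's example
\cite{Graham1966}. A good schedule runs the three parts side by side, whereas LS
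runs them essentially one after another. In addition, the small jobs are ordered
so that LS wastes a fixed fraction of the server slots.

\subsection{From periodic patterns to instances}

A \emph{pattern} is a finite list of jobs that is to be repeated.

\begin{lemma}
\label{lem:transfer}
Suppose that a pattern of \(k\) jobs and positive integers \(\pi\) and
\(w\le m-1\) have the following properties.
\begin{enumerate}
\item[(i)] When LS is applied on \(m\) machines to consecutive copies of the
pattern, copy \(i\) is executed within \([i\pi,(i+1)\pi)\), for \(i=0,1,\ldots\).
\item[(ii)] For every even \(N\), the jobs of \(N\) copies have a feasible
schedule on \(w\) machines with makespan at most \(2kN+4\).
\end{enumerate}
Then
\[
        \rho_m\ge2+\frac{\pi}{2k}-\frac{w+1}{m}.
\]
\end{lemma}

\begin{proof}
Let \(N\ge2\) be even, and put
\[
        \lambda=2kN+4,\qquad q=m-1-w,\qquad T=m(\lambda+2q)+2 .
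\]
The list consists of \(mN\) copies of the pattern, then \(mq\) medium jobs of
execution length \(\lambda+q+1\), and finally one job of execution length \(T\).

We first show that \(C^*=T\). The final job receives its own machine and uses the
server slots \(0\) and \(T-1\). Divide the slots between them into \(m\) frames of
length \(\lambda+2q\). In each frame, load \(q\) medium jobs on \(q\) further
machines in the first \(q\) slots. They are unloaded in the last \(q\) slots of
the frame. By (ii), the \(\lambda\) slots in between accommodate \(N\) copies of
the pattern on the remaining \(w\) machines. This schedule is feasible, and its
makespan is the length of the final job.

Now consider LS. Two of the jobs \(J_j,\ldots,J_{j+m}\) share a machine, and hence
\begin{equation}
\label{eq:pigeonhole}
        a_{j+m}\ge\min\{C_j,\ldots,C_{j+m-1}\}.
\end{equation}
By (i), the last \(m\) pattern jobs complete after time \(\pi m(N-1)\). So the
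job \(J_j\) that follows them has \(a_j\ge\pi m(N-1)\). By
\eqref{eq:pigeonhole}, each of the \(q\) groups of \(m\) medium jobs then raises
the smallest machine completion time by at least \(\lambda\). Therefore,
\[
        C_{\max}^{\rm LS}\ge\pi m(N-1)+q\lambda+T .
\]
Dividing by \(T\) and letting \(N\to\infty\) gives
\(\rho_m\ge\pi/(2k)+q/m+1\), which is the claim.
\end{proof}

\subsection{Two patterns}

Pattern A has the offsets \(3,2\), and pattern B has the offsets
\(8,8,6,6,2,2\), in these orders. Figure~\ref{fig:patterns} shows one period of
the server schedule that LS produces for each of them.

\begin{figure}[H]
\centering
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l*{16}{c}}
\toprule
slot &0&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15\\
\midrule
A (\(\pi=5\)) &\(\word L_1\)&--&\(\word L_2\)&\(\word U_1\)&\(\word U_2\)\\[2pt]
B (\(\pi=16\))&\(\word L_1\)&\(\word L_2\)&--&--&\(\word L_3\)&\(\word L_4\)&--&--
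&\(\word U_1\)&\(\word U_2\)&\(\word U_3\)&\(\word U_4\)
&\(\word L_5\)&\(\word L_6\)&\(\word U_5\)&\(\word U_6\)\\
\bottomrule
\end{tabular}
\caption{The two patterns. The symbols \(\word L_i\) and \(\word U_i\) mark the
loading and unloading of the \(i\)-th job of a copy, and a dash marks an unused
slot.}
\label{fig:patterns}
\end{figure}

\begin{theorem}
\label{thm:lower}
For every \(m\ge3\), we have
\[
        \rho_m\ge\max\left\{\frac{13}4-\frac3m,\ \frac{10}3-\frac6m\right\}.
\]
\end{theorem}

\begin{proof}
To verify (i), we ignore the machines and place each job in turn at the earliest
non-negative time that the server permits. In both cases below, the resulting
loading times increase along the list, and at most \(m\) jobs are active together.
Thus, fewer than \(m\) predecessors of \(J_j\) complete after \(S_j\). By
induction, \(a_j\le S_j\), and LS chooses the same times.

\paragraph{Pattern A.}
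Assume that all earlier copies are placed as in Figure~\ref{fig:patterns}, and
number the slots within each period. The free slot \(1\) of an earlier copy is
rejected for both offsets, because the slots \(3\) and \(4\) of that copy are
occupied. In the current period, the first job therefore takes the slots \(0\)
and \(3\). The second job is rejected in slot \(1\) and takes the slots \(2\) and
\(4\). At most two jobs are active together, and (i) holds with \(\pi=5\).

For (ii), load the \(N\) jobs of offset \(3\) at the times \(0,2,\ldots,2N-2\),
alternating between two machines. They are unloaded in odd slots and complete by
time \(2N+2\). Then run the jobs of offset \(2\) in pairs, each pair using four
consecutive slots. The makespan is \(4N+2\). Lemma~\ref{lem:transfer}, with
\(k=w=2\), gives \(\rho_m\ge13/4-3/m\).

\paragraph{Pattern B.}
For \(m\le36\), the second bound follows from the first. We may therefore assume
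\(m\ge6\). The free slots of an earlier copy form the set \(F=\{2,3,6,7\}\), and
\[
        F+2=\{4,5,8,9\},\qquad F+6=\{8,9,12,13\},\qquad F+8=\{10,11,14,15\}.
\]
All these slots are occupied, so no later job is loaded in \(F\). In the current
period, the jobs of offset \(8\) are loaded in the slots \(0\) and \(1\). The jobs
of offset \(6\) are rejected in the slots \(2\) and \(3\), and are loaded in the
slots \(4\) and \(5\). Now \(F+2\) is occupied, so the jobs of offset \(2\) are
loaded in the slots \(12\) and \(13\). At most four jobs are active together, and
(i) holds with \(\pi=16\).

For (ii), there are \(2N\) jobs of each offset. We begin with \(N/2\) intervals
of \(16\) slots. In each interval, load jobs of offset \(8\) at the times
\(0,2,4,6\) on four machines, and jobs of offset \(2\) at the times \(1,5,9,13\)
on a fifth machine. The former use the even slots and the latter use the odd
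slots. After these \(8N\) slots, load the jobs of offset \(6\) at the relative
times \(4i\) and \(4i+1\), for \(0\le i<N\). Their unloading slots are congruent to
\(2\) or \(3\) modulo \(4\). Since their execution length is \(7\), one machine
suffices for each of the four loading residues modulo \(8\). This part takes
\(4N+4\) slots, so the makespan is \(12N+4\). Lemma~\ref{lem:transfer}, with
\(k=6\) and \(w=5\), gives \(\rho_m\ge10/3-6/m\).
\end{proof}

\begin{remark}
The number of jobs in these instances tends to infinity, so the bounds also limit
guarantees that are stated only for \(n\to\infty\). On two machines, copies of
pattern A followed by a long job give ratios tending to \(1+5/7\). This is the
value found by Jiang et al.\ \cite{Jiang2015}, and we claim no priority for that
two-job pattern in itself.
\end{remark}

\section{Server Blocking and Unused Slots}
\label{sec:blocking}

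We turn to upper bounds. Deleting all jobs listed after a job that attains the LS
makespan leaves this makespan unchanged and does not increase \(C^*\). We
therefore assume that \(C_{\max}^{\rm LS}=S_n+e_n\).

It is convenient to let LS continue with infinitely many copies
\(J_{n+1},J_{n+2},\ldots\) of \(J_n\). They play the role of the trial placements
of the critical job in \cite[Section~6]{HasaniWerner2026a}. Every copy is loaded
after \(S_n\), because all candidates from \(a_n\) to \(S_n\) are infeasible for
it. From now on, we work with this extended schedule. The quantities \(n\),
\(E\), \(\nu\) and \(C^*\) still refer to the finite instance.

The \emph{level} \(M(t)\) of slot \(t\) is the number of jobs active in it. In
particular, the level of a loading or unloading counts the job being handled. A
\emph{hole} is a slot without a server operation. Job \(J_j\) \emph{waits} in slot
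\(t\) if \(a_j\le t<S_j\). Every machine receives infinitely many jobs, so each
idle machine has a job waiting for it. Thus, exactly \(m-M(t)\) jobs wait in slot
\(t\). Consecutive holes have the same active jobs and the same waiting jobs.

Let
\[
        I=\sum_{t=0}^{S_n-1}\bigl(m-M(t)\bigr)
\]
be the machine idle time before \(S_n\). Since \(mS_n\le E-e_n+I\) and
\(e_n\le C^*\), we have
\begin{equation}
\label{eq:makespan}
        C_{\max}^{\rm LS}\le\frac{E+I}{m}+\left(1-\frac1m\right)C^* .
\end{equation}
A loading of level \(k\) occurs before the first unloading of level \(k\), and
between any two such unloadings. Charging each unloading to the latest preceding
loading of the same level gives
\begin{equation}
\label{eq:idle}
        I\le\sum_{\substack{t<S_n\\ t\text{ a loading slot}}}2\bigl(m-M(t)\bigr)
          +\sum_{\substack{t<S_n\\ t\text{ a hole}}}\bigl(m-M(t)\bigr).
\end{equation}

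The next lemma determines where the jobs waiting in a hole are loaded. It rests on
the same monotonicity as the terminal-job property in
\cite[Lemma~4.2]{HasaniWerner2026a}.

\begin{lemma}[Jobs waiting in a hole]
\label{lem:waiting}
Let \(t\) be a hole of level \(k<m\), and let \(X_1,\ldots,X_{m-k}\) be the jobs
waiting in it, in list order. Let \(B_i\) consist of the unloading slots of the
\(k\) active jobs and the server slots of \(X_1,\ldots,X_{i-1}\). If \(X_i\) has
the offset \(d\), then its loading time is the least \(\tau\ge t\) with
\[
        \tau\notin B_i,\qquad \tau+d\notin B_i .
\]
In particular, \(\tau+d\in B_i\) for every hole \(\tau\ge t\) in which \(X_i\)
waits.
\end{lemma}

\begin{proof}
Consider a job that precedes \(X_i\) in the list and has a server operation after
slot \(t\). Either it is active in slot \(t\), or it is loaded after \(t\). In the
second case it waits in slot \(t\), since the values \(a_j\) are non-decreasing,
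and so it is one of \(X_1,\ldots,X_{i-1}\). Hence every candidate \(\tau\ge t\)
rejected for \(X_i\) satisfies \(\tau\in B_i\) or \(\tau+d\in B_i\). On the other
hand, the two server slots of \(X_i\) avoid \(B_i\), because the extended schedule
is feasible. The last assertion follows since \(B_i\) contains no hole.
\end{proof}

We keep the symbols \(X_i\) and \(B_i\) whenever a hole has been fixed, and write
\(d\) and \(d'\) for the offsets of \(X_1\) and \(X_2\).

\begin{lemma}
\label{lem:runs}
\begin{enumerate}
\item[(a)] A run of consecutive holes of level \(k<m\) has length at most \(k\).
In particular, no hole has level zero.
\item[(b)] A hole of level one is immediately followed by a loading. Either the
loaded job is short, or the next slot is also a loading slot.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:waiting} to the first hole of the run. Job \(X_1\) waits
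throughout the run, so adding \(d\) maps the run into \(B_1\), which has \(k\)
elements.

(b) Let \(t\) be the hole, and let \(B_1=\{u\}\). Then \(u=t+d\ge t+2\), and
\(X_1\) takes the slots \(t+1\) and \(u+1\). As \(m\ge3\), job \(X_2\) exists, and
\(B_2=\{t+1,u,u+1\}\). Since \(d'\ge2\), we have \(t+d'\in\{u,u+1\}\), and thus
\(t+2+d'\notin B_2\). If \(X_1\) is not short, then \(u\ge t+3\), so
\(t+2\notin B_2\) as well. Hence \(X_2\) is loaded at time \(t+2\).
\end{proof}

\section{Tight Bounds for Algorithm LS on Three and Four Machines}
\label{sec:three-four}

In this section, \(m\in\{3,4\}\). We record the extended schedule as a word with
one letter per slot: \(\word L\) for a loading, \(\word U\) for an unloading, and
\(\word H\) for a hole. We write \(\word{L^*}\) when the loaded job is known to be
short; a plain \(\word L\) may stand for any loading. The plan is to cut the word
into pieces and to show that, on average, no piece is worse than a period of
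pattern A.

\subsection{Holes of level two}

\begin{lemma}[Holes before an unloading]
\label{lem:before-unloading}
Suppose that a maximal run of holes of level two is followed by an unloading. Read
from the start of this run, the word begins with
\[
        \word{HUL},\qquad \word{HUUL^*L},\qquad\text{or}\qquad \word{HHUUL^*L}.
\]
If \(m=4\) and the third case occurs, then either the last of these loadings
belongs to a short job, or the word continues with \(\word{UL}\).
\end{lemma}

\begin{proof}
The run has length at most two. Let \(t\) be its last hole. Then
\(B_1=\{t+1,u\}\) for some \(u\ge t+2\), and \(d\ge2\) implies \(u=t+d\).

Suppose that \(d\ge3\). Then \(t-1+d\notin B_1\), so the run consists of \(t\)
alone. By Lemma~\ref{lem:waiting}, \(X_1\) is loaded at time \(t+2\). This gives
\(\word{HUL}\).

Suppose that \(d=2\). Then \(u=t+2\), and the short job \(X_1\) takes the slots
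\(t+3\) and \(t+5\). No job is due for unloading in slot \(t+4\). By
Lemma~\ref{lem:runs}(b), this slot is not a hole either, since it would have
level one and be followed by an unloading. It is therefore a loading slot, and we
obtain the second or the third word.

Finally, let \(m=4\), and let \(t-1\) be a hole. The set
\(B_2=\{t+1,t+2,t+3,t+5\}\) contains both \(t-1+d'\) and \(t+d'\). Hence
\(d'\in\{2,3\}\), and \(X_2\) is the job loaded at time \(t+4\). If \(d'=2\), it is
short. If \(d'=3\), it is the only job left after the unloading in slot \(t+5\),
and it is unloaded in slot \(t+7\). The argument used for slot \(t+4\) then shows
that \(t+6\) is a loading slot.
\end{proof}

\begin{lemma}[Holes around a loading]
\label{lem:around-loading}
Let \(m=4\). If a loading of level three is immediately preceded by \(r\) holes
and immediately followed by \(s\) holes, then
\[
        2r+s\le4 .
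\]
\end{lemma}

\begin{proof}
The first \(r\) holes have level two and the other \(s\) have level three, so
\(r\le2\) and \(s\le3\). It suffices to exclude the case \(r=1\), \(s=3\) and the
case \(r=2\), \(s\ge1\). In both cases, \(r+s\ge3\).

Let \(t\) be the loading slot, and apply Lemma~\ref{lem:waiting} to the hole
\(t-r\). One of \(X_1,X_2\) is loaded at time \(t\), and the other waits in all
\(r+s\) holes. The latter job cannot be \(X_1\), because \(|B_1|=2\). Hence
\(B_2=\{t\}\cup V\), where \(V=B_1\cup\{t+d\}\). As \(t+1\) is a hole, the three
elements of \(V\) are at least \(t+2\).

If \(r=1\) and \(s=3\), then adding \(d'\ge2\) to the four holes produces four
elements of \(B_2\) larger than \(t\). This contradicts \(|V|=3\).

If \(r=2\), then \(B_1=\{t-2+d,\,t-1+d\}\), so \(V\) consists of three consecutive
slots. The slots \(t-2+d'\) and \(t-1+d'\) are consecutive elements of \(B_2\), and
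hence both lie in \(V\). But then \(t+1+d'>\max B_2\), although \(X_2\) waits in
the hole \(t+1\). This contradicts Lemma~\ref{lem:waiting}.
\end{proof}

\subsection{An idle-time estimate}

\begin{lemma}
\label{lem:idle-small}
For \(m\in\{3,4\}\), we have
\[
        I\le\left(\frac{5m}2-4\right)(n-1)+\nu+5 .
\]
\end{lemma}

\begin{proof}
We give each slot a weight. An unloading has weight zero, and a hole of level
\(k\) has weight \(m-k\). A loading of level \(k\) has weight
\[
        2(m-k)-\left(\frac{5m}2-4\right),
\]
reduced by one if the job is short. Before this reduction, the weights are as
follows.
\[
\begin{array}{c|cccc|cccc}
 &\multicolumn{4}{c|}{\text{hole of level}}&\multicolumn{4}{c}{\text{loading of level}}\\
 &1&2&3&4&1&2&3&4\\ \hline
m=3&2&1&0& &1/2&-3/2&-7/2& \\
m=4&3&2&1&0&0&-2&-4&-6
\end{array}
\]
At most \(n-1\) jobs are loaded before \(S_n\), and at most \(\nu\) of them are
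short. By \eqref{eq:idle}, it suffices to show that every prefix of the word has
weight at most \(5\).

Cut the word after every server operation that leaves exactly two jobs on the
machines. Put two fictitious letters \(\word{UU}\) of weight zero in front of the
word, so that the first piece has the same form as the others. Each piece begins
with \(r\le2\) holes of level two. We call it an \emph{upper piece} if the next
letter is \(\word L\), and a \emph{lower piece} if it is \(\word U\). An upper
piece may be infinite.

\paragraph{Upper pieces.}
For \(m=3\), all slots of the piece after its first loading have weight zero. Its
weight is therefore at most \(r-7/2\le-3/2\).

For \(m=4\), let \(s\le3\) be the number of holes immediately after the first
loading. The piece up to the end of these holes has weight at most \(2r+s-4\).
This is at most \(0\) by Lemma~\ref{lem:around-loading}, and at most \(-1\) if
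\(r=0\). Every further loading in the piece has level four and weight at most
\(-6\). Before the next loading or the end of the piece, it is followed by at most
one run of holes of level three. This run has weight at most \(3\), and all other
slots in between have weight zero.

Thus, for both values of \(m\), a finite upper piece has weight at most \(0\), and
at most \(-1\) if \(r=0\). Every prefix of an upper piece has weight at most
\(4\).

\paragraph{Lower pieces.}
If \(r\ge1\), the piece is one of the three words in
Lemma~\ref{lem:before-unloading}. If \(r=0\), the first unloading leaves one job.
By Lemma~\ref{lem:runs}(b), the piece then ends with \(\word L\) or \(\word{HL}\),
unless a second unloading follows at once. In that event, the next letter is
\(\word L\), because no hole has level zero. The loaded job is not unloaded in the
following slot, so the piece again ends with \(\word L\) or \(\word{HL}\). This
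leaves seven pieces, whose weights have the following upper bounds.
\[
\begin{array}{c|ccccccc}
 &\word{UL}&\word{UULL}&\word{HUL}&\word{HUUL^*L}&\word{HHUUL^*L}&\word{UHL}&\word{UULHL}\\ \hline
m=3&-3/2&-1&-1/2&-1&0&1/2&1\\
m=4&-2&-2&0&-1&1&1&1
\end{array}
\]
Each entry drops by one if the last loaded job is short. Moreover, every prefix of
a lower piece has weight at most \(4\).

\paragraph{Summation.}
A finite piece of positive weight is one of the last three in the table, its
weight is at most \(1\), and its last loaded job is not short. If it is
\(\word{HHUUL^*L}\), then \(m=4\), and the next piece is \(\word{UL}\) by
Lemma~\ref{lem:before-unloading}. If it is \(\word{UHL}\) or \(\word{UULHL}\), then
the next piece is an upper piece with \(r=0\) by Lemma~\ref{lem:runs}(b). In each
case, the next piece has weight at most \(-1\) whenever it is finite.

Consequently, the complete pieces contained in any prefix of the word have total
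weight at most \(1\). The rest of the prefix lies in one piece and has weight at
most \(4\).
\end{proof}

\subsection{The exact ratios}

\begin{theorem}
\label{thm:three-four}
For problem \(Pm,S1\mid s_j=t_j=1\mid C_{\max}\) with positive integer processing
times and \(m\in\{3,4\}\), we have
\[
        C_{\max}^{\rm LS}\le\left(\frac{13}4-\frac3m\right)C^*,
\]
and the coefficient cannot be reduced. Thus, \(\rho_3=9/4\) and \(\rho_4=5/2\).
\end{theorem}

\begin{proof}
Lemma~\ref{lem:idle-small} gives
\[
        E+I\le(E+2n+\nu)+\left(\frac{5m}4-3\right)2n+9-\frac{5m}2 .
\]
The coefficient \(5m/4-3\) is positive. Using Lemma~\ref{lem:short-jobs} and
\(2n\le C^*\), we obtain
\[
        E+I\le\left(\frac{9m}4-2\right)C^*+13-\frac{9m}2
           <\left(\frac{9m}4-2\right)C^* .
\]
Substitution into \eqref{eq:makespan} proves the upper bound.
Theorem~\ref{thm:lower} supplies the matching lower bound.
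\end{proof}

\section{Performance of List Scheduling for Arbitrary \(m\)}
\label{sec:general}

An earlier job \(J_i\) can exclude four loading times for \(J_j\), namely
\(S_i\), \(U_i\), \(S_i-d_j\) and \(U_i-d_j\). This count underlies the bound
\(4-3/m\) of \cite{HasaniWerner2026a}. Because \(J_i\) was itself placed as early
as possible, only three of the four need to be counted. A comparable saving from
four to three occurs in the First Fit analysis of \cite{GuiraudStrozecki2020},
where it comes from messages being placed next to one another.

\subsection{A hole-counting estimate}

\begin{lemma}
\label{lem:one-hole}
Let \(i<j\). Among the holes in which \(J_j\) waits, at most one hole \(t\)
satisfies \(t+d_j\in\{S_i,U_i\}\).
\end{lemma}

\begin{proof}
Otherwise, \(t=S_i-d_j\) and \(t+d_i=U_i-d_j\) are both holes, and
\(a_i\le a_j\le t<S_i\). Both slots were free when \(J_i\) was inserted, so LS
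would have loaded \(J_i\) no later than \(t\).
\end{proof}

\begin{lemma}
\label{lem:holes-general}
We have
\[
        \sum_{\substack{t<S_n\\ t\text{ a hole}}}\bigl(m-M(t)\bigr)\le(m-1)(n-1).
\]
\end{lemma}

\begin{proof}
The sum equals \(\sum_{j\ge1}b_j\), where \(b_j\) is the number of holes
\(t<S_n\) in which \(J_j\) waits. For each such hole, \(t+d_j\) is a server slot
of a job \(J_i\) with \(i<\min\{j,n\}\). For \(j\le n\), this is the reason why
\(t\) was rejected. For \(j>n\), it holds because \(J_n\) has the same offset and
also waits in slot \(t\). Clearly, \(C_i>a_j\). By Lemma~\ref{lem:one-hole},
different holes give different jobs \(J_i\).

When \(J_j\) is inserted, any earlier job that completes after \(a_j\) is last on
its machine, since \(a_1,\ldots,a_{j-1}\le a_j\). This machine is not the one
selected for \(J_j\). So there are at most \(m-1\) such jobs. If \(j>n\) and
\(b_j>0\), then \(a_j<S_n\), and they include \(J_n,\ldots,J_{j-1}\). It follows
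that
\[
        b_j\le
        \begin{cases}
        \min\{j-1,\ m-1\}, & j\le n,\\
        \min\{n-1,\ m-1-(j-n)\}, & n<j<n+m,\\
        0, & j\ge n+m .
        \end{cases}
\]
In each case, the right-hand side is the number of indices
\(i\in\{1,\ldots,n-1\}\) with \(j-m<i<j\). Summing over \(j\) counts each index
\(i\) exactly \(m-1\) times.
\end{proof}

\subsection{The approximation guarantee}

\begin{theorem}
\label{thm:general}
For problem \(Pm,S1\mid s_j=t_j=1\mid C_{\max}\) with positive integer processing
times and \(m\ge3\), we have
\[
        C_{\max}^{\rm LS}\le\left(\frac72-\frac3m\right)C^* .
\]
\end{theorem}

\begin{proof}
Let \(h\le n-1\) be the number of loadings before \(S_n\). A loading of level one
is immediately followed by another loading or by a hole of level one. By
Lemma~\ref{lem:runs}(b), the next server operation is in both cases a loading of
level two. Hence at most \((h+1)/2\) of the \(h\) loadings have level one, and the
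first sum in \eqref{eq:idle} is at most
\[
        2(m-2)h+(h+1)\le(2m-3)(n-1)+1 .
\]
Together with Lemma~\ref{lem:holes-general}, this gives
\[
        I\le(3m-4)(n-1)+1\le(3m-4)n .
\]
By \eqref{eq:standard} and \eqref{eq:makespan},
\[
        C_{\max}^{\rm LS}
        \le\left(1+\frac{3m-4}{2m}+1-\frac1m\right)C^*
        =\left(\frac72-\frac3m\right)C^* . \qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:limit}
The worst-case ratios satisfy
\[
        \frac{10}3\le\liminf_{m\to\infty}\rho_m
        \le\limsup_{m\to\infty}\rho_m\le\frac72 .
\]
\end{corollary}

\begin{proof}
Let \(m\to\infty\) in Theorems~\ref{thm:lower} and~\ref{thm:general}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For unit loading and unloading times and positive integer processing times, the
worst-case ratio of Algorithm LS is \(9/4\) on three machines and \(5/2\) on four.
For every \(m\ge3\), it satisfies
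\[
        \max\left\{\frac{13}4-\frac3m,\ \frac{10}3-\frac6m\right\}
        \le\rho_m\le\frac72-\frac3m .
\]
On many machines, LS can be made to pay separately for the machine workload, the
server workload and the longest job. This accounts for a ratio approaching \(3\).
The excess over \(3\) in our instances comes from server slots that LS skips and
never fills.

Two questions remain. The first concerns the smallest \(m\ge3\) for which
\(\rho_m>13/4-3/m\); our results place it between \(5\) and \(37\). The second
concerns the gap in Corollary~\ref{cor:limit}. Pattern B leaves one quarter of the
server slots unused, whereas the upper bound corresponds to one third. We do not
know whether a repeated pattern can waste more than one quarter on arbitrarily
many machines.

\begin{thebibliography}{9}

\bibitem{Graham1966}
Graham, R. L. (1966).
Bounds for certain multiprocessing anomalies.
\emph{Bell System Technical Journal}, 45(9), 1563--1581.

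\bibitem{KravchenkoWerner1997}
Kravchenko, S. A., and Werner, F. (1997).
Parallel machine scheduling problems with a single server.
\emph{Mathematical and Computer Modelling}, 26(12), 1--11.

\bibitem{Hall2000}
Hall, N. G., Potts, C. N., and Sriskandarajah, C. (2000).
Parallel machine scheduling with a common server.
\emph{Discrete Applied Mathematics}, 102(3), 223--243.

\bibitem{Bekesi2022}
B\'ek\'esi, J., D\'osa, G., and Galambos, G. (2022).
A first Fit type algorithm for the coupled task scheduling problem with unit
execution time and two exact delays.
\emph{European Journal of Operational Research}, 297(3), 844--852.

\bibitem{GuiraudStrozecki2020}
Guiraud, M., and Strozecki, Y. (2020).
Scheduling periodic messages on a shared link.
arXiv:2002.07606.

\bibitem{Jiang2015}
Jiang, Y., Zhang, Q., Hu, J., Dong, J., and Ji, M. (2015).
Single-server parallel-machine scheduling with loading and unloading times.
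\emph{Journal of Combinatorial Optimization}, 30(2), 201--213.

\bibitem{HasaniWerner2026a}
Hasani, K., and Werner, F. (2026).
Parallel machine scheduling with a single server and loading--unloading
operations.
arXiv:2608.12087.

\bibitem{HasaniWerner2026b}
Hasani, K., and Werner, F. (2026).
Minimizing the makespan approximately on two identical parallel machines with a
loading--unloading server.
arXiv:2608.18837.

\end{thebibliography}

\end{document}
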